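# The Parisi formula for optimization under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-stage stochastic problem, decisions alternate with the disclosure of random parameters, and the optimum is a nested sequence of maxima and averages. We compute its thermodynamic limit when the objective is an even mixed $p$-spin Hamiltonian, known in advance, plus local terms. The parameters are independent across sites and stages, and each site has finitely many parameter values and decisions. For any fixed number $K$ of stages the limit is given by a Parisi formula, whose order parameter increases within each stage but may drop when new information arrives. No assumption of replica symmetry is made. We deduce that the fully online problem, with one stage per spin, also has a limit, which the $K$-stage formula gives within $O(K^{-1/2})$. The same formulas give the leading term for $\pm1$ couplings on random graphs of large connectivity.

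---

When all the data of a mean-field optimization problem are known, the optimum is described by replica symmetry breaking. For spin glasses this description is a theorem, the Parisi formula [1–5].

Much less is known when decisions must be taken before some of the data are disclosed. Altarelli, Braunstein, Ramezanpour and Zecchina [6] studied two-stage stochastic matching by treating each operation in $\min\mathbb E\min$ with its own layer of cavity equations, and proposed this as a general method. In their sequel [7] they assume replica symmetry, remark that it should be broken where it fails, and observe that each further stage requires more complicated messages. Rigorous work on such problems has mostly concerned worst-case hardness and approximation ratios [8,9]. We know of no exact solution of a stochastic program whose successive stages are glassy.

Here we give one for even mixed $p$-spin models with independent local uncertainty. The optimum over all policies, with unlimited computing power, reduces to a problem on a single site. In that problem the averages and maxima keep their order, and a Parisi evolution is inserted between each average and the next maximum. The order parameter remains one real function for any number of stages, but it can no longer be taken monotone.

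Nested averages with increasing exponents, for which the order parameter stays monotone, were solved in [10]. Non-monotone order parameters are known from the analysis of algorithms [11]. Huang and Sellke [12] obtained them from Guerra's bound on a wide tree of replicas, and our upper bound adapts their idea to trees of scenarios. Our lower bound uses the strong concentration of many orthogonal replicas, an idea of Subag [13] developed in [14]. Its one deep input is the single-stage Parisi formula for vector spins [15,16].

We first define the problem and state the formula. We then optimize within one stage, average over its parameters, and combine the stages into a lower bound. A comparison with stochastic programming gives the matching upper bound. We end with the online and diluted problems. We make no claim about efficient algorithms, or about the matching problem of [6] at finite connectivity.

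### The multi-stage stochastic spin glass problem

For a polynomial $\eta(r)=\sum_{p\ge2}\eta_pr^p$ with nonnegative coefficients, let
$$H^\eta(\boldsymbol\sigma)=\sum_p\sqrt{\eta_p}\,N^{(1-p)/2}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},$$
where the $J$ are independent standard Gaussians. Its covariance is $N\eta(R(\boldsymbol\sigma,\boldsymbol\sigma'))$, with $R(\boldsymbol\sigma,\boldsymbol\sigma')=\boldsymbol\sigma\cdot\boldsymbol\sigma'/N$. We fix a nonzero **even** polynomial $\xi$ of this kind and write $H=H^\xi$. The Sherrington–Kirkpatrick (SK) model is $\xi(r)=r^2/2$.

At stage $k=1,\dots,K$, every site $i$ receives a parameter $t_i^k$ drawn from a law $P_k$ with finite support. The parameters are independent of each other and of $J$. The optimizer, who knows $J$ and the past of all sites, then chooses $x_i^k$ in a finite set $X_k$ for every $i$.

The history $h=(t^1,x^1,\dots,t^K,x^K)$ of a site determines a spin $\sigma(h)\in[-1,1]$ and a local reward $g(h)\in\mathbb R$. These two functions are arbitrary. The total reward, or minus the energy, is
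$$W=H\big(\sigma(h_1),\dots,\sigma(h_N)\big)+\sum_ig(h_i),$$
and the optimal value is
$$V_N=\mathbb E_{\mathbf t^1}\max_{\mathbf x^1}\ \cdots\ \mathbb E_{\mathbf t^K}\max_{\mathbf x^K}W. \tag{1}$$

Let $0=q_0\le q_1\le\dots\le q_K\le1$ and $I_k=[q_{k-1},q_k)$. Let $\Gamma(q)$ be the set of right-continuous step functions $\gamma\ge0$ on $[0,q_K)$ that are nondecreasing **on each $I_k$ separately**. If $\gamma$ is constant on $[a,b)$, put
$$(\mathsf S_{[a,b)}f)(z)=\frac1\gamma\log\mathbb E\exp\gamma f\Big(z+\sqrt{\xi'(b)-\xi'(a)}\,\mathsf g\Big),$$
with $\mathsf g$ standard Gaussian. For $\gamma=0$ this means the plain average. On a general interval, compose the operators of the steps, with the leftmost step outermost. Write $\mathsf S_k=\mathsf S_{I_k}$, and define
$$\Phi=\mathbb E_{t^1}\mathsf S_1\max_{x^1}\ \cdots\ \mathbb E_{t^K}\mathsf S_K\max_{x^K}\big[z\,\sigma(h)+g(h)\big], \tag{2}$$
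$$\mathcal P(q,\gamma)=\Phi(0)-\frac12\int_0^{q_K}s\,\xi''(s)\gamma(s)\,ds .$$

**Theorem 1.** *In this model, for every fixed $K$, in mean and in probability,*
$$\lim_{N\to\infty}\frac{V_N}N=\mathsf V:=\sup_q\ \inf_{\gamma\in\Gamma(q)}\mathcal P(q,\gamma).$$

In the proof, $q_k$ appears as the overlap between the final configurations of two scenarios that share their first $k$ stages.

As an example, take the information structure of [6]. A fraction $a$ of the sites carry Ising spins that must be fixed at once. Each other site is available with a known probability $p$, drawn from a law with finite support. If available it gets an Ising spin in the second stage, and otherwise its spin is $0$. With $g=0$,
$$\Phi=a\,\mathsf S_1|z|+\frac a2\int_{I_2}\xi''\gamma+(1-a)\,\mathbb E_p\,\mathsf S_1\big(p\,\mathsf S_2|z|\big).$$

We use standard Gaussian tools freely. In particular $V_N$ is a $\sqrt{N\xi(1)}$-Lipschitz function of $J$, so it is concentrated. The Euclidean Lipschitz constant of $H^\eta$ on $[-2,2]^N$, divided by $\sqrt N$, has bounded moments. For $H$ it is at most a constant $C_0$ on an event $\mathcal G$ of probability $1-o(1)$. Constants denoted $C$ or $C'$ do not depend on $N$.

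### The single-site problem

Let $B$ be a Brownian motion. For Lipschitz $f$, in any dimension, the Boué–Dupuis formula [17] applied to each step of $\gamma$ gives
$$(\mathsf S_If)(z)=\max_\phi\mathbb E\Big[f\Big(z+\int_I\sqrt{\xi''}\,dB+\int_I\xi''\gamma\phi\,ds\Big)-\frac12\int_I\xi''\gamma|\phi|^2ds\Big]. \tag{3}$$
Here $\phi$ ranges over bounded progressive processes, in any filtration for which $B$ is a Brownian motion. No monotonicity of $\gamma$ is needed.

Take $B$, a uniform variable $U$ and the parameters $t^1,\dots,t^K$ independent. Put
$$Z_s=\int_0^s\sqrt{\xi''}\,dB,\qquad \mathcal F_{k,s}=\text{the }\sigma\text{-field generated by }U,\ t^1,\dots,t^k,\ B|_{[0,s]}.$$
A *strategy* $A$ for $q$ is a choice of $\mathcal F_{k,q_k}$-measurable decisions $x^k$. It makes $\sigma=\sigma(h)$ and $g=g(h)$ random variables. The function
$$Q_k(s)=\mathbb E\big[\mathbb E(\sigma\mid\mathcal F_{k,s})^2\big]$$
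is continuous in $s$, and nondecreasing in both $s$ and $k$. The next lemma is the multi-stage form of a representation used by Mourrat [18].

**Lemma 1.** *We have $\mathcal P(q,\gamma)=\sup_AL(A,\gamma)$, where*
$$L(A,\gamma)=\mathbb E[g+\sigma Z_{q_K}]+\frac12\sum_k\int_{I_k}\xi''(s)\gamma(s)\big(Q_k(s)-s\big)\,ds .$$

*Proof.* Insert (3) in (2), from the last stage to the first. Dynamic programming gives
$$\Phi(0)=\sup_{A,\phi}\mathbb E\Big[g+\sigma Z_{q_K}+\int_0^{q_K}\xi''\gamma\,\big(\sigma\phi_s-\tfrac12\phi_s^2\big)\,ds\Big],$$
where $\phi_s$ is $\mathcal F_{k,s}$-measurable for $s\in I_k$. For a given $A$, the best control is $\phi_s=\mathbb E(\sigma\mid\mathcal F_{k,s})$. ∎

In particular, $\mathcal P(q,\cdot)$ is Lipschitz in $L^1$.

### Optimizing within one stage for fixed parameters

We need the following form of the Parisi formula. Let $\mathcal A$ be a finite set, $\psi:\mathcal A\to\mathbb R^D$, and $N=nD$. For $\mathbf a\in\mathcal A^n$, let $\psi(\mathbf a)\in\mathbb R^N$ be the concatenation of the $\psi(a_i)$, and let $\nu_{\mathbf a}$ be the empirical law. Let $G$ be Lipschitz and $\beta>0$. For any law $\nu$ on $\mathcal A$, with $r=D^{-1}\sum_a\nu(a)|\psi(a)|^2$,
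$$\begin{aligned}&\lim_{n\to\infty}\frac1{\beta n}\mathbb E\log\sum_{\mathbf a}e^{\beta H^\eta(\psi(\mathbf a))+\beta nG(\nu_{\mathbf a})}\\&\quad\ge G(\nu)+\inf_{b,\gamma,\lambda}\Big\{(\mathsf S_{[0,b)}f_\lambda)(0)-\lambda\cdot\nu-\frac D2\int_0^bs\,\eta''\gamma\,ds+\frac{D\beta}2\int_r^b(s-r)\,\eta''ds\Big\}.\end{aligned}\tag{4}$$
Here $b\ge r$, $\lambda\in\mathbb R^{\mathcal A}$, and $\gamma:[0,b)\to[0,\beta]$ is a nondecreasing step function. The operator $\mathsf S$ is built from $\eta$ and Gaussians in $\mathbb R^D$, and $f_\lambda(z)=\beta^{-1}\log\sum_ae^{\beta(z\cdot\psi(a)+\lambda_a)}$.

This is the lower bound in Theorem 1.1 of H.-B. Chen [16], for the covariance function $\beta^2D\,\eta(\operatorname{tr}(\cdot)/D)$, for which only the trace of his matrix path matters. His conventional order parameter is $\nu_{\mathbf a}$, with $a$ recorded in an extra coordinate that the covariance ignores. Absorbing his self-overlap correction into $G$ and $\lambda$ produces the last integral. A path ending before $r$ can be prolonged with $\gamma=\beta$, which only shifts $\lambda$.

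**Lemma 2.** *Let $B$ be a Brownian motion for a filtration $(\mathcal F_s)$. Let $\chi$ and $y$ be random variables in finite sets $\mathcal C$ and $\mathcal Y$, with $\chi$ measurable for $\mathcal F_0$. Let $\tau=\tau(\chi,y)\in[-2,2]$, $r=\mathbb E\tau^2$, and*
$$\Delta=\max_{0\le s'\le r}\int_{s'}^r\eta''(s)\Big(s-\mathbb E\big[\mathbb E(\tau\mid\mathcal F_s)^2\big]\Big)ds .$$
*Suppose that the empirical law of $(\boldsymbol\chi,\mathbf y)\in(\mathcal C\times\mathcal Y)^N$ tends to the law of $(\chi,y)$. Let $\Sigma$ be the set of vectors $(\tau(\chi_i,y_i'))_{i\le N}$, over all $\mathbf y'$ for which $(\boldsymbol\chi,\mathbf y')$ has that same empirical law. Then for every $\beta>0$,*
$$\liminf_N\frac1N\mathbb E\max_\Sigma H^\eta\ge\mathbb E\Big[\tau\int_0^r\sqrt{\eta''}\,dB\Big]-\frac{\beta\Delta}2-\frac{\log|\mathcal Y|}\beta. \tag{5}$$

*Proof.* Changing the empirical law by $\delta$ moves $\Sigma$ by $O(\sqrt{\delta N})$ in Hausdorff distance, after relabelling the sites. It therefore changes the expected maximum by $O(\sqrt\delta N)$. The right side of (5) is continuous under reweighting by a function of $\chi$. So we may assume that the law of $\chi$ is the empirical law of a list $\chi_1,\dots,\chi_D$, and that $\boldsymbol\chi$ consists of $n$ copies of this list.

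Take $\mathcal A=\mathcal Y^D$ and $\psi(a)=(\tau(\chi_j,a_j))_{j\le D}$. Take $D$ independent copies of the probability space, the $j$-th conditioned on $\chi=\chi_j$. Let $a=(y_1,\dots,y_D)$, and let $\nu$ be its law.

Apply (4) with $G=-\Lambda\|\cdot-\nu\|_1$. Since $C\sqrt\delta-\Lambda\delta\le C^2/4\Lambda$, its left side is at most
$$D\Big(\liminf_N\frac1N\mathbb E\max_\Sigma H^\eta+\frac{\log|\mathcal Y|}\beta\Big)+O(1/\Lambda).$$

On the right side use (3) and $f_\lambda(z)\ge z\cdot\psi(a)+\lambda_a$. Up to time $r$, take $\phi_s=\mathbb E(\psi(a)\mid\mathcal F_s)$. After time $r$, use a fresh Brownian motion and $\phi_s=\psi(a)$. The terms in $\lambda$ cancel, and the braces in (4) are at least $D$ times
$$\mathbb E\Big[\tau\int_0^r\sqrt{\eta''}\,dB\Big]+\frac12\int_0^r\eta''\gamma\Big(\mathbb E\big[\mathbb E(\tau\mid\mathcal F_s)^2\big]-s\Big)ds+\frac12\int_r^b(\beta-\gamma)(s-r)\eta''ds .$$
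The last term is nonnegative. The middle term is at least $-\beta\Delta/2$, because $\gamma$ is a positive combination of indicators of half-lines with total weight at most $\beta$. Let $\Lambda\to\infty$. ∎

### Averaging over the parameters

Lemma 2 concerns a set chosen independently of $J$. The state reached after the earlier stages depends on $J$, so we need an estimate that holds for all the exponentially many states at once. It comes from the fact that different scenarios can be answered by orthogonal moves.

In this section the following data depend on $N$.

- The sites are divided into at most $C$ blocks, and $\Pi$ is the group of permutations preserving each block.
- A vector $\mathbf m\in[-1,1]^N$ is constant on blocks, and $R(\mathbf m,\mathbf m)\to\bar q$.
- A nonempty set $\Sigma$ of at most $C^N$ vectors satisfies $\mathbf m+\Sigma\subset[-1,1]^N$.
- Uniformly in $\boldsymbol\tau\in\Sigma$, the sum of $\boldsymbol\tau$ over each block is $o(N)$.

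Put
$$\eta(r)=\xi(\bar q+r)-\xi(\bar q)-\xi'(\bar q)\,r. \tag{6}$$
This polynomial has nonnegative coefficients. Since $\xi$ is strictly convex on $\mathbb R$, we have $\eta(r)>0$ for $r\ne0$. Also $\eta(r)\le C'r^2$ on $[-4,4]$.

The next lemma combines quadratic replica coupling [19] with Chatterjee's argument for chaos [20].

**Lemma 3.** *Fix $\beta>0$ and $0\le\kappa<1$. Let $H^1,H^2$ be copies of $H^\eta$ whose coefficients have correlation $\kappa$. Let $\pi_1,\pi_2$ be independent and uniform in $\Pi$. Draw $\boldsymbol\tau^j$ from the Gibbs measure proportional to $e^{\beta H^j}$ on $\pi_j\Sigma$, independently for $j=1,2$. Then $R(\boldsymbol\tau^1,\boldsymbol\tau^2)\to0$ in probability.*

*Proof.* Write $R=R(\boldsymbol\tau^1,\boldsymbol\tau^2)$ and
$$F(\kappa,\lambda)=\frac1N\mathbb E\log\sum_{\boldsymbol\tau^1,\boldsymbol\tau^2}e^{\beta H^1(\boldsymbol\tau^1)+\beta H^2(\boldsymbol\tau^2)+\lambda N\eta(R)} .$$
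Let $\langle\cdot\rangle$ be the corresponding Gibbs average, with a tilde denoting a second replica. Gaussian integration by parts gives
$$\partial_\kappa F=\beta^2\,\mathbb E\big\langle\eta(R)-\eta(R(\boldsymbol\tau^1,\tilde{\boldsymbol\tau}^2))\big\rangle\le\beta^2\partial_\lambda F .$$
Hence $F(\kappa,\lambda)\le F(0,\lambda+\beta^2\kappa)$.

At $\kappa=\lambda=0$, the law of the pair is unchanged if a further uniform $\pi\in\Pi$ is applied to $\boldsymbol\tau^1$. For fixed vectors, $R(\pi\boldsymbol\tau^1,\boldsymbol\tau^2)$ has mean $o(1)$, by the condition on block sums. By Azuma's inequality it deviates from its mean by $r$ with probability at most $2e^{-Nr^2/C'}$. So for a small fixed $\lambda_0>0$, Jensen's inequality gives
$$F(0,2\lambda_0)-F(0,0)\le\frac1N\log\mathbb E\big\langle e^{2\lambda_0N\eta(R)}\big\rangle=o(1).$$

Let $\varphi(\kappa)=\mathbb E\langle\eta(R)\rangle$ at $\lambda=0$, and let $\kappa_0=\min(\lambda_0/\beta^2,1/2)$. The function $F$ is convex and increasing in $\lambda$, and $F(\kappa,0)=F(0,0)$. Therefore
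$$\lambda_0\,\varphi(\kappa_0)\le F(\kappa_0,\lambda_0)-F(\kappa_0,0)\le F(0,2\lambda_0)-F(0,0)=o(1).$$

Finally write $H^\eta(\boldsymbol\tau)=J\cdot\Psi(\boldsymbol\tau)$. Then $\varphi(\kappa)=N^{-1}\mathbb E[f(J^1)\cdot f(J^2)]$, where $f$ is the Gibbs average of $\Psi$ on $\pi\Sigma$, averaged over $\pi$. The Hermite expansion of $f$ gives $\varphi(\kappa)=\sum_ja_j\kappa^j$, with $a_j\ge0$ and $\sum_ja_j\le\eta(4)$. Since $\varphi(\kappa_0)\to0$, each $a_j$ tends to zero. Thus $\varphi(\kappa)\to0$ for every $\kappa<1$. ∎

**Proposition 4.** *Fix $\varepsilon,\Lambda>0$. For large $N$, outside an event of probability $e^{-\Lambda N}$, the event $\mathcal G$ implies*
$$\mathbb E_\pi\max_{\boldsymbol\tau\in\pi\Sigma}H(\mathbf m+\boldsymbol\tau)\ge H(\mathbf m)+\mathbb E\max_\Sigma H^\eta-\varepsilon N ,$$
*where $\mathbb E_\pi$ averages over a uniform $\pi\in\Pi$ with $J$ fixed.*

*Proof.* Fix an integer $\rho$ and draw independent uniform $\pi_1,\dots,\pi_\rho$. Call a tuple $(\boldsymbol\tau^j)\in\prod_j\pi_j\Sigma$ *orthogonal* if $|R(\boldsymbol\tau^j,\boldsymbol\tau^l)|\le1/\rho$ for $j\ne l$. By Lemma 3, such a tuple exists with probability $1-o(1)$. For a function $f$, let
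$$M(f)=\mathbb E_{\pi_1,\dots,\pi_\rho}\ \max_{\text{orthogonal}}\ \frac1\rho\sum_jf(\boldsymbol\tau^j),$$
where an empty maximum counts as $0$.

We first show that
$$\mathbb EM(H^\eta)\ge\mathbb E\max_\Sigma H^\eta-o(N). \tag{7}$$
Let $H^j=\sqrt\kappa H^\eta+\sqrt{1-\kappa}\,\tilde H^j$, with independent copies $\tilde H^j$, and draw $\boldsymbol\tau^j$ as in Lemma 3. Then
$$\mathbb EH^\eta(\boldsymbol\tau^j)\ge\mathbb E\max_\Sigma H^\eta-\frac{\log|\Sigma|}\beta-C'N\sqrt{1-\kappa}.$$
The tuple is orthogonal with probability $1-o(1)$, and the exceptional event contributes $o(N)$ by Cauchy–Schwarz. Letting $\beta\to\infty$ and $\kappa\to1$ after $N\to\infty$ proves (7).

Now put $\hat H(\boldsymbol\tau)=H(\mathbf m+\boldsymbol\tau)-H(\mathbf m)$. Since $R(\mathbf m,\boldsymbol\tau)=o(1)$, its covariance is $N[\eta(R)+\xi'(\bar q)R+o(1)]$, uniformly on $\bigcup_\pi\pi\Sigma$. Up to $o(N)$, this is the covariance of $H^\eta$ plus an independent linear field. For given permutations there are at most $C^{\rho N}$ tuples, so adding to each an independent Gaussian of variance $o(N)$ changes the expected maximum by $o(N)$. The Sudakov–Fernique inequality therefore gives
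$$\mathbb EM(\hat H)\ge\mathbb EM(H^\eta)-o(N).$$

On an orthogonal tuple, $\rho^{-1}\sum_j\hat H(\boldsymbol\tau^j)$ has variance at most $C'N/\rho$ for large $N$, with $C'$ independent of $\rho$. So $M(\hat H)$ is a $\sqrt{C'N/\rho}$-Lipschitz function of $J$. It falls $\varepsilon N/2$ below its mean with probability at most $\exp(-\varepsilon^2\rho N/8C')$. This is less than $e^{-\Lambda N}$ if $\rho$ is large.

On $\mathcal G$ we have $|\hat H|\le2C_0N$, and hence $\mathbb E_\pi\max_{\pi\Sigma}\hat H\ge M(\hat H)-o(N)$. ∎

Lemma 2 and Proposition 4 hold along arbitrary sequences of data. They are therefore uniform over all data that satisfy their hypotheses at a given rate.

### Optimizing over the earlier stages

We now prove $\liminf\mathbb EV_N/N\ge\mathsf V$. Fix $q$ with $\mathcal P_*=\inf_\gamma\mathcal P(q,\gamma)>-\infty$, and fix a small $\delta>0$.

**Step 1: a single-site strategy.** Consider the functions $0\le\gamma\le\Lambda$ that are nondecreasing on each $I_k$. They form a compact convex subset of $L^1$, in which step functions are dense. The function $L$ is affine in $\gamma$ and Lipschitz in $\gamma$ uniformly in $A$. Choosing between two strategies by a coin read from $U$ averages their values of $L$.

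By Lemma 1 and Fan's minimax theorem [21], some strategy has $L(A,\gamma)\ge\mathcal P_*-1/\Lambda$ for all these $\gamma$. Test this with $\gamma=0$ and $\gamma=\Lambda\mathbf 1_{[s',q_k)}$. For large $\Lambda$ we obtain
$$\mathbb E[g+\sigma Z_{q_K}]\ge\mathcal P_*-\delta,\qquad\int_{s'}^{q_k}\xi''(s)\big(s-Q_k(s)\big)ds\le\delta\quad(s'\in I_k). \tag{8}$$

The integrals are in fact at most $O(1/\Lambda)$. Since $Q_k$ is nondecreasing and $\xi''>0$ on $(0,1]$, taking $\Lambda$ larger also gives $Q_k(q_k)\ge q_k-\delta$ when $I_k$ is nonempty. When $I_k$ is empty, the same bound follows from $Q_k\ge Q_{k-1}$, or trivially if $k=1$.

**Step 2: adjusting the overlaps.** Put $q_0'=0$. Let $q_k'$ be the first $s\ge\max(q_k,q'_{k-1})$ with $Q_k(s)\le s$; it is at most $1$. By continuity, Step 1 and induction on $k$, we have $q_k'-\delta\le Q_k(q_k')\le q_k'$.

Since $q'_k\ge q_k$, the same $A$ is a strategy for $q'$, and $\mathbb E\sigma Z_{q_K'}=\mathbb E\sigma Z_{q_K}$. The integrand in (8) is nonpositive on the added intervals, so (8) still holds. Renaming $q'$ as $q$, we have (8) and
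$$|Q_k(q_k)-q_k|\le\delta .$$

**Step 3: discretization.** Let $\mu_k=\mathbb E(\sigma\mid\mathcal F_{k,q_k})$, and define
$$y^k=(x^k,\lfloor\mu_k/\delta\rfloor),\qquad w^k=(t^1,y^1,\dots,t^k,y^k),\qquad m_k=\mathbb E(\sigma\mid w^k),$$
with $m_0=\mu_0=0$. Then $|m_k-\mu_k|\le\delta$ and $m_K=\sigma$. Also $\bar q_k:=\mathbb Em_k^2=q_k+O(\delta)$. The parameter $t^k$ is independent of $w^{k-1}$, and
$$\mathbb E(m_k-m_{k-1}\mid w^{k-1})=0\qquad(k\ge2). \tag{9}$$

Apply Lemma 2 with $\chi=(w^{k-1},t^k)$, $y=y^k$ and $\tau=m_k-m_{k-1}$. Use the filtration $\mathcal F_{k,q_{k-1}+s}$, the shifted Brownian motion, and the polynomial (6) with $\bar q=\bar q_{k-1}$. Then
$$r=q_k-q_{k-1}+O(\delta),\qquad\eta''(s)=\xi''(q_{k-1}+s)+O(\delta),$$
and for $s\le q_k-q_{k-1}$,
$$\mathbb E\big[\mathbb E(\tau\mid\mathcal F_{k,q_{k-1}+s})^2\big]=Q_k(q_{k-1}+s)-q_{k-1}+O(\delta).$$
So $\Delta=O(\delta)$, by (8). The first term on the right of (5) is $\mathbb E[\sigma(Z_{q_k}-Z_{q_{k-1}})]+O(\sqrt\delta)$, and $|\mathcal Y|=O(1/\delta)$.

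Let $e_k$ be the right side of (5) for $\beta=\delta^{-1/2}$. Summing over $k$,
$$\mathbb Eg+\sum_ke_k\ge\mathcal P_*-O\big(\sqrt\delta\log(1/\delta)\big). \tag{10}$$

**Step 4: a policy for $N$ sites.** The optimizer assigns a label $y_i^k$ to each site and plays its first component. Call $\mathbf w^k=(w_i^k)_{i\le N}$ *typical* if its entries are possible values of $w^k$ and its empirical law is within $kN^{-1/3}$ of the law of $w^k$ in total variation. Let $\mathbf m_k=(m_k(w_i^k))_{i\le N}$. Let $V^k(\mathbf w^k)$ be the optimal expected reward, given the parameters and decisions recorded in $\mathbf w^k$.

We claim that for every $\varepsilon>0$, with probability $1-o(1)$ over $J$, all typical $\mathbf w^k$ satisfy
$$V^k(\mathbf w^k)\ge H(\mathbf m_k)+N\Big(\mathbb Eg+\sum_{j>k}e_j-\varepsilon\Big). \tag{11}$$
This is clear for $k=K$. Assume it for $k$, and fix a typical $\mathbf w^{k-1}$.

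With probability $1-o(1)$ over $\mathbf t^k$, uniformly in $\mathbf w^{k-1}$, the empirical law of $(\mathbf w^{k-1},\mathbf t^k)$ is within $(k-\frac12)N^{-1/3}$ of the law of $(w^{k-1},t^k)$. The other outcomes cost $o(N)$ on $\mathcal G$.

Condition on one such empirical law. Then $\mathbf t^k=\pi\mathbf t$ for a fixed $\mathbf t$, where $\pi$ is uniform among the permutations preserving $\mathbf w^{k-1}$. Rounding the conditional law of $y^k$ gives a typical empirical law for $(\mathbf w^{k-1},\mathbf t,\mathbf y^k)$. Let $\Sigma$ be the set of increments $\mathbf m_k-\mathbf m_{k-1}$ over all $\mathbf y^k$ that realize it. When the parameters are $\pi\mathbf t$, every increment in $\pi\Sigma$ can be reached with a typical $\mathbf w^k$.

For $k\ge2$, take as blocks the level sets of $\mathbf w^{k-1}$. The block sums are $o(N)$ by (9). Proposition 4 and Lemma 2 give
$$\mathbb E_\pi\max_{\boldsymbol\tau\in\pi\Sigma}H(\mathbf m_{k-1}+\boldsymbol\tau)\ge H(\mathbf m_{k-1})+N(e_k-\varepsilon) \tag{12}$$
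on $\mathcal G$, except with probability $e^{-\Lambda N}$. There are at most $C^N$ choices of $\mathbf w^{k-1}$ and of the empirical law. Taking $\Lambda>\log C$, we get (12) for all of them at once.

For $k=1$ we have $\mathbf m_0=0$ and $\eta=\xi$, and there are only polynomially many empirical laws. So (12) follows from Lemma 2 and ordinary Gaussian concentration.

Together, (11) and (12) give the claim for $k-1$. For $k=0$ it is a lower bound on $V_N$. Using (10), letting $\delta\to0$ and optimizing over $q$, we obtain $\liminf\mathbb EV_N/N\ge\mathsf V$.

### Comparison with stochastic programming

For the upper bound we replace the averages in (1) by $\rho$ sampled scenarios per stage. We work along a subsequence on which $\mathbb EV_N/N$ tends to its upper limit $v^*$.

Let $\mathbb T_\rho$ be the tree whose nodes of stage $k$ are $\{1,\dots,\rho\}^{k-1}$. It has $D=\rho^{K-1}$ leaves. Each node of stage $k$ carries an independent copy of $\mathbf t^k$ and its own decision vector. A leaf $u$ thus has a configuration $\boldsymbol\sigma^u$ and a reward $W^u$. Let $u\wedge v$ be the stage of the last common ancestor of two leaves, with $u\wedge u=K$. In Steps 1 and 2, the decisions are those of an optimal policy for (1).

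**Step 1: every leaf earns the optimal value.** On $\mathcal G$, altering the histories of $\delta N$ sites changes $W$ by at most $C\sqrt\delta N$. The same then holds for every continuation value. By concentration of product measures in Hamming distance, disclosing $\mathbf t^k$ changes the continuation value by $o(N)$ in probability. An optimal decision leaves it unchanged. Hence $W^u/N\to v^*$ in probability.

**Step 2: the overlaps.** We claim that there are $0\le q_1\le\dots\le q_K\le1$ such that, for all $\rho$ and all $\delta>0$,
$$\limsup_N\ \mathbb P\Big(|R(\boldsymbol\sigma^u,\boldsymbol\sigma^v)-q_{u\wedge v}|\le\delta\ \text{ for all leaves }u,v\text{ of }\mathbb T_\rho\Big)>0. \tag{13}$$

We use a known Ramsey property of trees [22]. If $\rho'$ is large enough, every colouring of the unordered pairs of leaves of $\mathbb T_{\rho'}$ (with $u=v$ allowed) by a given number of colours has a copy of $\mathbb T_\rho$ on which the colour depends only on $u\wedge v$.

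For completeness, here is the argument. A colouring of single leaves is constant on a wide subtree, by pigeonhole from the bottom up. A colouring of the product of the leaf sets of two trees is constant on a product of wide subtrees: shrink the second tree, colour each leaf of the first by its whole row, and apply the preceding fact twice. Now keep a large fixed number of children of the root, and apply the product statement to each pair of them. Apply induction on the depth below each child. Pigeonhole and Ramsey's theorem then select $\rho$ children with consistent colours.

Colour each pair by its overlap, rounded to precision $\delta$. There are finitely many copies of $\mathbb T_\rho$, all with the same law, and finitely many colour patterns. So (13) holds for some $q\in[-1,1]^K$ depending on $\rho$ and $\delta$. A limit point as $\rho\to\infty$ and $\delta\to0$ works for all $\rho$ and $\delta$.

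The matrix $(q_{u\wedge v})$ is a limit of Gram matrices, hence positive semidefinite. Test it on the constant vector, and on the difference between the indicators of the leaves below two siblings of stage $k$. As $\rho\to\infty$ this gives $q_1\ge0$ and $q_k\ge q_{k-1}$.

**Step 3: the sampled problem.** For $\Lambda>0$, define
$$\mathrm{Pen}=\frac{\Lambda N}{D^2}\sum_{u,v}\big(R(\boldsymbol\sigma^u,\boldsymbol\sigma^v)-q_{u\wedge v}\big)^2,\qquad\mathcal M=\max\Big[\frac1D\sum_uW^u-\mathrm{Pen}\Big].$$
The maximum is now over the decisions at all nodes. The variable $\mathcal M/N$ concentrates in the parameters, as in Step 1, and in $J$. By Steps 1 and 2 it exceeds $v^*-\Lambda\delta^2-o(1)$ with probability not tending to zero. Since $\delta$ is arbitrary,
$$v^*\le\limsup_N\mathbb E\mathcal M/N\qquad\text{for all }\rho,\Lambda. \tag{14}$$

**Step 4: interpolation.** Fix $\gamma\in\Gamma(q)$, with breakpoints $0=s_0<\dots<s_n=q_K$ that include all the $q_k$. By continuity we may assume that its values are positive, and strictly increasing within each $I_k$. Put
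$$\zeta_j=\rho^{k-1}\gamma(s_{j-1})\quad\text{if }[s_{j-1},s_j)\subset I_k,\qquad\beta_k=\rho^{k-1/2},\qquad\beta=\beta_K .$$
For large $\rho$, the exponents $\zeta_j$ of stage $k$ lie between $\beta_{k-1}$ and $\beta_k$. In particular, the whole sequence $\zeta_j$ is increasing.

Write $\mathsf T_\zeta f=\zeta^{-1}\log\int e^{\zeta f}$ for the operator that integrates out a group of variables. Random variables are integrated against their law, with $\mathsf T_0$ the mean, and decisions against counting measure.

Let $(\omega_\alpha)_{\alpha\in\mathbb N^n}$ be the Ruelle cascade with parameters $\zeta_j/\beta$. Attach independent variables to the edges of its tree, identically distributed within each level, and let $f_\alpha$ be a function $f$ of those on the path to $\alpha$. Then [4, Ch. 2]
$$\beta^{-1}\mathbb E\log\sum_\alpha\omega_\alpha e^{\beta f_\alpha}=\mathsf T_{\zeta_1}\cdots\mathsf T_{\zeta_n}f. \tag{15}$$

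If $\alpha,\alpha'$ have a common initial segment of length exactly $j$, put $\hat q_{uv}=\min(s_j,q_{u\wedge v})$. Let $\theta(s)=s\xi'(s)-\xi(s)$. Take independent centred Gaussian families $Y$ and $z_1,\dots,z_N$, with
$$\mathbb E\,z_i^u(\alpha)z_i^v(\alpha')=\xi'(\hat q_{uv}),\qquad\mathbb E\,Y(\alpha)Y(\alpha')=\frac N{D^2}\sum_{u,v}\theta(\hat q_{uv}).$$
For $0\le\kappa\le1$, let $\varphi(\kappa)=\beta^{-1}\mathbb E\log\sum_{\alpha,\mathbf x}\omega_\alpha e^{\beta E_\kappa}$, where $\mathbf x$ stands for all the decisions and
$$E_\kappa=\frac1D\sum_u\Big[\sqrt\kappa\,H(\boldsymbol\sigma^u)+\sqrt{1-\kappa}\,\mathbf z^u(\alpha)\cdot\boldsymbol\sigma^u+\sum_ig(h_i^u)\Big]+\sqrt\kappa\,Y(\alpha)-\kappa\,\mathrm{Pen}.$$

Gaussian integration by parts gives
$$\varphi'=\frac\beta2\,\mathbb E\langle\Theta_{11}-\Theta_{12}\rangle-\mathbb E\langle\mathrm{Pen}\rangle.$$
Here, for two replicas whose leaves have overlaps $R_{uv}$,
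$$\Theta=\frac N{D^2}\sum_{u,v}\big[\xi(R_{uv})-\xi(\hat q_{uv})-\xi'(\hat q_{uv})(R_{uv}-\hat q_{uv})\big].$$
Convexity gives $\Theta_{12}\ge0$. For a replica paired with itself $\hat q_{uv}=q_{u\wedge v}$, so $\frac\beta2\Theta_{11}\le\mathrm{Pen}$ if we choose $\Lambda=\beta\xi''(1)/4$. Hence $\varphi(1)\le\varphi(0)$.

A fraction $\rho^{1-k}$ of the pairs of leaves have $u\wedge v\ge k$. So by (15), the contribution of $Y$ to $\varphi(1)$ is $\frac N2\int s\xi''\gamma$. At $\kappa=0$ the sites decouple. We obtain
$$\frac{\mathbb E\mathcal M}N+\frac12\int_0^{q_K}s\xi''\gamma\,ds\le\mathbb E_t\,\mathsf T_{\zeta_1}\cdots\mathsf T_{\zeta_n}\mathsf T_\beta^x\ \frac1D\sum_u\big[z^u\sigma(h^u)+g(h^u)\big]. \tag{16}$$
The right side concerns a single site. For each step $j$ in $I_k$, every node of stage $k$ carries an independent Gaussian of variance $\xi'(s_j)-\xi'(s_{j-1})$, integrated by $\mathsf T_{\zeta_j}$. The field $z^u$ is the sum of these Gaussians along the path to $u$.

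**Step 5: restoring the order of events.** In (16) all parameters come first and all decisions last. We reorder them with three rules.

(a) $\mathsf T_\zeta$ is nondecreasing in $\zeta$ for a probability measure, and nonincreasing for counting measure.

(b) Operators with equal exponents commute.

(c) For $\zeta\le\zeta'$ and different variables, $\mathsf T_{\zeta'}\mathsf T_\zeta\le\mathsf T_\zeta\mathsf T_{\zeta'}$. This is Minkowski's integral inequality.

By (a), lower the exponent of the decisions of stage $k$ to $\beta_k$. By (c), move them to the left of the Gaussians of later stages, for $k=1,\dots,K$ in turn.

Next move the parameters of stage $k$ to the right, for $k=K,\dots,2$ in turn. To pass an operator, raise their exponent to match it by (a), and commute by (b). Stop just after the decisions of stage $k-1$, with exponent $\beta_{k-1}$.

Each move can only increase the right side of (16), and the operators are now in chronological order. They factorize over nodes, because
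$$\mathsf T_\zeta\Big(\frac1\ell\sum_{j\le\ell}f_j\Big)=\frac1\ell\sum_{j\le\ell}\mathsf T_{\zeta/\ell}f_j$$
when the $f_j$ involve separate integration variables. At stage $k$ we have $\ell=\rho^{k-1}$. Once the parameters of that stage have been integrated, siblings contribute equal terms.

The result is (2) at $z=0$, with each maximum replaced by $\mathsf T_{\sqrt\rho}$, and each average after the first by $\mathsf T_{1/\sqrt\rho}$. All the functions involved are 1-Lipschitz in $z$. By dominated convergence the result tends to $\Phi(0)$ as $\rho\to\infty$.

With (14), this gives $v^*\le\mathcal P(q,\gamma)$ for every $\gamma\in\Gamma(q)$. Hence $v^*\le\mathsf V$, and Theorem 1 is proved. ∎

### Consequences and other ensembles

**(i) The usual ansatz fails.** Restricting Theorem 1 to nondecreasing $\gamma$ can give a wrong value. Take the SK model with $K=2$ and $g=0$. Each site learns at the start whether it is free, which has probability $1/2$. Free spins are chosen in $\{\pm1\}$ in the first stage. The others are set to random signs in the second.

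Averaging over the signs shows that $\mathsf V=2^{-3/2}e_{\rm SK}$, where $e_{\rm SK}\approx0.763$ is the SK ground state constant. Now take $q=(\frac12,1)$ and the strategy $x^1=\operatorname{sign}B_{1/2}$, for which $Q_2=1$ on $I_2$. For nondecreasing $\gamma$, Lemma 1 gives
$$\mathcal P(q,\gamma)\ge2^{-3/2}\sqrt{2/\pi}+\frac{\gamma(1/2)}2\Big(\int_{1/2}^1(1-s)\,ds-\int_0^{1/2}s\,ds\Big)=2^{-3/2}\sqrt{2/\pi}.$$
Since $\sqrt{2/\pi}\approx0.798$, this exceeds $\mathsf V$.

**(ii) One stage per spin.** Let each site have a single parameter $t$, with finite support, and a single decision $x$ in a finite set. Its spin is $\sigma(t,x)\in[-1,1]$ and its local reward is $g(t,x)$. The parameters are i.i.d., the couplings are known, and the sites arrive one at a time in a fixed order:
$$V_N^{\rm on}=\mathbb E_{t_1}\max_{x_1}\ \cdots\ \mathbb E_{t_N}\max_{x_N}W.$$
We compare this with a problem in $K$ batches. Each site is told at the start a uniform label $b\in\{1,\dots,K\}$. Its parameter is disclosed, and its decision taken, at stage $b$. Let $\mathsf V_K^+$ be the value that Theorem 1 gives for this problem.

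**Theorem 2.** *For even $\xi$ as above, $V_N^{\rm on}/N$ converges in mean and in probability to a constant $\mathsf V^{\rm on}$. For every $K$,*
$$0\le\mathsf V_K^+-\mathsf V^{\rm on}\le\sqrt{\xi''(1)/K}.$$

*Proof.* Define a delayed problem with $K+1$ stages, and call its limit $\mathsf V_K^-$. In it, a site with label $b$ is given a rule $t\mapsto x$ at stage $b$, and its parameter is disclosed at stage $b+1$.

Ordering the sites by label does not change the law of $H$. In that order, every delayed policy is an online policy, and every online policy is a batch policy. So all limit points of $\mathbb EV_N^{\rm on}/N$ lie in $[\mathsf V_K^-,\mathsf V_K^+]$. Since $V_N^{\rm on}$ is concentrated, it suffices to prove $\mathsf V_K^-\ge\mathsf V_K^+-\sqrt\varepsilon$, where $\varepsilon=\xi''(1)/K$.

Use the time $v=\xi'(s)$, with inverse $s(v)$. In this time $Z$ is a standard Brownian motion $\tilde B$. Writing $Q$ for $Q_k$ during stage $k$, the functional of Lemma 1 becomes
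$$L=\mathbb E[g+\sigma\tilde B_{v_K}]+\frac12\int_0^{v_K}\gamma(v)\big(Q(v)-s(v)\big)\,dv .$$

Given times $v_k$ for the batch problem, choose $v_k^-=(v_k-\varepsilon)_+$ and $v^-_{K+1}=v_K^-$ for the delayed one. Given an admissible $\gamma^-$ for these times, the function $\gamma(v)=\gamma^-(v-\varepsilon)\mathbf 1_{v\ge\varepsilon}$ is admissible for the batch problem.

Take any batch strategy. We may assume that it depends only on $U,b,t$ and $\tilde B$, since parameters that enter neither $\sigma$ nor $g$ drop out of (2). Turn it into a delayed strategy as follows: store $\tilde B|_{[0,\varepsilon]}$ in $U$, use $\tilde B_{\varepsilon+\cdot}-\tilde B_\varepsilon$ as the Brownian motion, and announce at stage $b$ the decision as a function of $t$.

The variables $\sigma$ and $g$ are unchanged, so the first term of $L$ loses at most $\sqrt\varepsilon$. During stage $k$, the delayed strategy knows at time $v-\varepsilon$ what the batch strategy knows at time $v$, unless $b=k$. Hence
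$$Q^-(v-\varepsilon)\ge Q(v)-1/K.$$
On the other hand $s'\ge1/\xi''(1)$, so $s(v-\varepsilon)\le s(v)-1/K$. The integral in $L$ therefore does not decrease.

Thus $\mathcal P^-(v^-,\gamma^-)\ge\mathcal P^+(v,\gamma)-\sqrt\varepsilon$. Take the infimum over $\gamma^-$, and then the supremum over the times $v_k$. ∎

**(iii) Random graphs.** Replace $H$ by $c^{-1/2}\sum_{i<j}A_{ij}\sigma_i\sigma_j$. Here the $A_{ij}$ are independent, equal to $+1$ or $-1$ with probability $c/2N$ each, and $0$ otherwise. Call the resulting values $V_{N,c}$ and $V^{\rm on}_{N,c}$.

**Corollary 3.** *With $\mathsf V$ and $\mathsf V^{\rm on}$ computed for $\xi(r)=r^2/2$, as $c\to\infty$,*
$$\limsup_N\Big|\frac{\mathbb EV_{N,c}}N-\mathsf V\Big|=O(c^{-1/6}),\qquad\limsup_N\Big|\frac{\mathbb EV^{\rm on}_{N,c}}N-\mathsf V^{\rm on}\Big|\to0 .$$
*The implied constant depends on $K$ and the sets $X_k$.*

*Proof.* We use Lindeberg's method, as in the single-stage comparisons [23]. Replace each maximum in (1) by $\mathsf T_\beta$, at a cost $O(N/\beta)$.

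The bounds $|\partial^jf|\le C\beta^{j-1}$, for $j=1,2,3$, on derivatives in one coupling hold for $W$. They are preserved by averages, and by $\mathsf T_\beta$ with a larger $C$. So they hold for the smoothed value.

Exchange the couplings $A_{ij}/\sqrt c$, one at a time, for centred Gaussians of variance $1/N$. The first two moments agree, and the third absolute moments are $O(N^{-1}c^{-1/2})$. The total change is $O(N\beta^2c^{-1/2})$, and the diagonal terms of $H$ contribute $O(\sqrt N)$. Choosing $\beta=c^{1/6}$ proves the first statement.

For the second, the mean online value again lies between those of the delayed and batch problems. Apply the first statement to both, and let $K\to\infty$ after $c\to\infty$. ∎
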